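\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title{Horizon-Independent Minimax Prediction under General Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the minimax strategy for prediction under logarithmic loss can be used without knowing the length of the data.
This strategy is the normalized maximum likelihood (NML) or its conditional version, and a classification has been available only for one-dimensional exponential families.
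We settle two conjectures on general i.i.d.\ models.
First, we prove Harremo\"es's conjecture that a smooth finite-dimensional model is an exponential family if its conditional NML is Bayesian, for any prior of full support.
This yields the classification of all such one-parameter models.
Second, we determine all exceptions to the conjecture of Bartlett et al.\ that unconditional NML always depends on the horizon, with no regularity assumption on the model.
When the minimax regret is sublinear, the only exceptions are finite sets of mutually singular distributions.
Both proofs rest on the observation that the law of the deviance under the prior cannot depend on the data.
\end{abstract}

\section{Introduction}
The normalized maximum likelihood (NML) distribution minimizes the worst-case regret of coding or predicting a sequence relative to a statistical model $p(x|\bm{\theta})$ \cite{shtarkov}.
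When it cannot be normalized, one conditions on an initial sequence and uses the conditional NML (CNML) \cite{grunwald}.
Both are defined for a fixed sequence length, called the horizon, and their predictions generally change with it.
Bayesian prediction needs no horizon, but is generally not minimax.

Hedayati and Bartlett showed that horizon independence is equivalent to exchangeability of the sequential NML, and that an exactly minimax Bayesian strategy must use the Jeffreys prior in a broad class of regular models \cite{hb}.
They asked which models have this property.
Bartlett, Gr\"unwald, Harremo\"es, Hedayati, and Kot{\l}owski answered the question for one-dimensional exponential families, where only the Gaussian, gamma, and Tweedie $3/2$ families qualify \cite{bghhk}.
For exponential families of any dimension, Harremo\"es related the property to exact saddlepoint approximations \cite{harremoes}.
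These works left two conjectures on general models.
\begin{enumerate}
\item If CNML is a Bayesian strategy for a smoothly parametrized finite-dimensional model, then the model is an exponential family \cite[Sec.~II]{harremoes}.
\item For an arbitrary model, NML depends on the horizon whenever it is defined without conditioning \cite[concluding section]{bghhk}.
\end{enumerate}
The closest further evidence is asymptotic.
The Laplace approximation shows that the Jeffreys mixture fails to be asymptotically minimax when the empirical Fisher information deviates from its expectation \cite{tb}.
For the multinomial model, no horizon-independent strategy is asymptotically minimax \cite{wr}.
On the other hand, if the prior may be signed and may depend on the horizon, NML has exact mixture representations quite generally \cite{brw}.

In this paper, we approach the conjectures through an invariance of the law of the deviance, which is related to an idea from robust estimation.
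Kobayashi and Watanabe found models for which
\begin{align}
\E\left[f'(d_\phi(X,\theta))(X-\theta)\right]=0 \label{eq:kw}
\end{align}
holds for all weight functions $f'$ subject only to integrability, where $d_\phi$ is a Bregman divergence \cite{kw,kw2}.
They substitute $t=d_\phi(x,\theta)$ and observe that the two branches of each level set cancel.
To classify one-parameter models, we use this mechanism in the reverse direction, with the data and the parameter interchanged.
Exact minimaxity forces the prior to cancel on every level set of the deviance, and this strongly restricts the model.

We prove the first conjecture for locally Lipschitz log-likelihoods and arbitrary priors of full support, assuming equality of the two strategies after a single initial sequence.
We then extend the classification of \cite{bghhk} to all such one-parameter models.
For the second conjecture, we give a necessary and sufficient condition that covers nonparametric and nonsmooth models.
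The literal statement has degenerate exceptions, and we show that there are no others.

\section{Normalized maximum likelihood}
Let $\X$ be a standard Borel space with a $\sigma$-finite measure $\mu$.
A model is a nonempty family $\{p(x|\bm{\theta}):\bm{\theta}\in\Theta\}$ of probability densities.
As in \cite{bghhk,harremoes}, it is extended to sequences by $p(x^n|\bm{\theta})=\prod_{i=1}^n p(x_i|\bm{\theta})$.
We put
\begin{align*}
M_n(x^n)=\sup_{\bm{\theta}}p(x^n|\bm{\theta}),\qquad C_n=\int M_n\,d\mu^n .
\end{align*}
To make $M_n$ independent of the versions of the densities, we read the supremum as the essential supremum of the family.
It is realized by a countable set $\Theta_0\subseteq\Theta$ common to all $n$, and we fix the pointwise supremum over $\Theta_0$ as its version.
If the model is continuous in a Euclidean parameter, we take $\Theta_0$ dense and obtain the ordinary supremum.

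We have $M_{n+k}(x^n,y^k)\le M_n(x^n)M_k(y^k)$, and hence $1\le C_{n+k}\le C_nC_k$.
If $C_1<\infty$, the NML density $M_n/C_n$ exists for all $n$.
It is the unique minimax strategy, and its regret is $\log C_n$ \cite{shtarkov}.
Given $x^m$, the CNML density for the horizon $n>m$ is
\begin{align}
&p^{(n)}(x_{m+1}^n|x^m)=\frac{M_n(x^n)}{K_n(x^m)}, \label{eq:cnml}\\
&K_n(x^m)=\int M_n(x^m,y^{n-m})\,\mu^{n-m}(dy^{n-m}), \nonumber
\end{align}
provided that $0<K_n(x^m)<\infty$.
The case $m=0$ is NML.

\begin{definition}[Horizon independence]
A model with $C_1<\infty$ is horizon independent after $m$ steps if, for all $n>m$,
\begin{align}
\int p^{(n+1)}(x_{m+1}^n,y|x^m)\,\mu(dy)=p^{(n)}(x_{m+1}^n|x^m) \label{eq:hi}
\end{align}
for almost every $x^n$ at which the two sides are defined.
\end{definition}
Horizon independence after $m$ steps implies the same after $m+1$ steps, by conditioning on $x_{m+1}$.

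\section{Relation to unbiased estimation equations}
We first isolate the property shared by the two problems.
Let $w$ be a nonzero $\sigma$-finite measure, and let $\ell_0,\dots,\ell_k$ be real measurable functions on its space.
In our applications, $w$ is a prior and the $\ell_i$ are the log-likelihoods of $k+1$ data points.
We write
\begin{align*}
\bm{Y}&=(\ell_1-\ell_0,\dots,\ell_k-\ell_0),\\
\mathcal{A}&=\Big\{\bm{a}\in(0,1)^k : a_0\triangleq1-\sum_{i=1}^k a_i>0\Big\},
\end{align*}
and regard $\bm{a}$ as the empirical distribution of the data.

\begin{definition}[Balanced measure]
The measure $w$ is balanced for $\ell_0,\dots,\ell_k$ if there is a real function $\phi$ on the rational points of $\mathcal{A}$ with the following properties.
The deviance
\begin{align*}
\Delta_{\bm{a}}=\phi(\bm{a})-\ell_0-\langle\bm{a},\bm{Y}\rangle
\end{align*}
is nonnegative $w$-almost everywhere, the image of $w$ under $\Delta_{\bm{a}}$ does not depend on $\bm{a}$, and $L(\lambda)=\int e^{-\lambda\Delta_{\bm{a}}}dw$ is finite for some $\lambda>0$.
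\end{definition}

\begin{lemma}\label{lem:balance}
Let $w$ be balanced and $\Lambda=\{\lambda>0:L(\lambda)<\infty\}$.
Then $\phi$ extends to a smooth convex function on $\mathcal{A}$, and the following hold for every $\bm{a}\in\mathcal{A}$.
\begin{enumerate}
\item For $\lambda\in\Lambda$,
\begin{align}
\int e^{\lambda(\ell_0+\langle\bm{a},\bm{Y}\rangle)}dw=L(\lambda)e^{\lambda\phi(\bm{a})}. \label{eq:laplace}
\end{align}
\item For every weight function $f'$ for which the integral converges absolutely, including $f'(t)=e^{-\lambda t}$ with $\lambda\in\Lambda$,
\begin{align}
\int f'(\Delta_{\bm{a}})\left(\bm{Y}-\nabla\phi(\bm{a})\right)dw=\bm{0}. \label{eq:unbiased}
\end{align}
\item Let $\rho_\lambda$ be the law of $\bm{Y}$ under $e^{-\lambda\Delta_{\bm{a}}}w/L(\lambda)$.
If $\bm{Y}_i\sim\rho_{\lambda_i}$ are independent and $\lambda_i\in\Lambda$, then
\begin{align}
\frac{\lambda_1\bm{Y}_1+\dots+\lambda_j\bm{Y}_j}{\lambda_1+\dots+\lambda_j}\sim\rho_{\lambda_1+\dots+\lambda_j}. \label{eq:average}
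\end{align}
\end{enumerate}
\end{lemma}

Equation \eqref{eq:unbiased} is the counterpart of \eqref{eq:kw} for the prior.
For exponential families, \eqref{eq:laplace} at integer $\lambda$ appears in \cite{bghhk,harremoes}, and \eqref{eq:average} is a reproductive property of the kind studied in \cite{bnb}.
Here no exponential structure is assumed, and it is essential that $\lambda$ varies continuously.
All proofs are given in the Appendix.

\subsubsection{Example: Gamma distribution}
Consider the gamma model with known shape $k$, rate $\theta$, and prior $d\theta/\theta$.
The deviance is $k\,d_{\rm IS}(\theta,\hat\theta)$, where $\hat\theta$ is the maximum likelihood estimate and $d_{\rm IS}(u,v)=u/v-\log(u/v)-1$ is the Itakura-Saito distance.
By scale invariance, the prior is balanced.
Equation \eqref{eq:unbiased} becomes
\begin{align*}
\int_0^\infty\frac{1}{\theta}f'\big(k\,d_{\rm IS}(\theta,\hat\theta)\big)(\theta-\hat\theta)\,d\theta=0,
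\end{align*}
which is the identity of \cite[Theorem 2]{kw} with the parameter in place of the observation.

\section{Conditions for exactly minimax Bayesian prediction}
In this section, $C_1$ may be infinite and the prior may be improper.

\subsection{Smooth models}
\begin{assumption}\label{ass:smooth}
The set $\Theta\subseteq\R^d$ is open.
For every $x\in\X$, $p(x|\bm{\theta})$ is positive and $\log p(x|\bm{\theta})$ is locally Lipschitz in $\bm{\theta}$.
\end{assumption}

\begin{definition}[Exact prior]
A $\sigma$-finite Borel measure $w$ on $\Theta$ is an exact prior if there is an initial sequence $z^m$, $m\ge0$, such that for all $n>m$ the Bayesian predictive density and the CNML density given $z^m$ are defined, finite, and equal at every continuation $x_{m+1}^n$.
\end{definition}
By \eqref{eq:cnml}, an exact prior satisfies
\begin{align}
\int p(x^n|\bm{\theta})\,w(d\bm{\theta})=B_nM_n(x^n)<\infty \label{eq:exact}
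\end{align}
for all $n>m$ and all $x^n$ beginning with $z^m$, where the $B_n$ are positive constants.

\begin{theorem}\label{thm:exp}
Under Assumption \ref{ass:smooth}, let $w$ be an exact prior with support $\Theta_w\subseteq\Theta$, and let $\bm{\theta}_0\in\Theta_w$.
Then there are $r\le d$, a statistic $\bm{T}:\X\to\R^r$, and a continuous map $\bm{\eta}:\Theta_w\to\R^r$ such that
\begin{align}
p(x|\bm{\theta})=p(x|\bm{\theta}_0)\,e^{\langle\bm{\eta}(\bm{\theta}),\bm{T}(x)\rangle-\psi(\bm{\eta}(\bm{\theta}))} \label{eq:expfam}
\end{align}
for all $x\in\X$ and $\bm{\theta}\in\Theta_w$, where $\psi$ is the cumulant generating function of $\bm{T}$ under $\bm{\theta}_0$.
The closure of $\bm{\eta}(\Theta_w)$ is convex and has nonempty interior in $\R^r$.
In particular, a model that has an exact prior of full support is an exponential family.
\end{theorem}

This proves the first conjecture.
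The statement on $\bm{\eta}(\Theta_w)$ excludes curved exponential families, even if the parametrization is redundant.
The prior need not have a density, and the maximum likelihood estimator need not exist.

\subsubsection{Example: Uniform distribution}
Some condition like Assumption \ref{ass:smooth} is necessary.
The uniform distributions on $(0,\theta]$ do not form an exponential family, but they satisfy \eqref{eq:exact} with $w=d\theta/\theta$, $m=1$, and $B_n=1/n$.

\subsubsection{Example: Oscillating densities}
The support of the prior must also be taken into account.
Let $g(x)=(1-\cos x)/(\pi x^2)$ and $\X=\{x:g(x)>0\}$.
The characteristic function of $g$ vanishes outside $[-1,1]$, so that
\begin{align}
p(x|\bm{\theta})=g(x)(1+\theta_1\cos\theta_2x),\quad |\theta_1|<1,\ \theta_2>1, \label{eq:osc}
\end{align}
is a smooth model.
Dirichlet's simultaneous approximation theorem gives $M_n(x^n)=2^n\prod_i g(x_i)$.
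Hence a point mass at any parameter with $\theta_1=0$ is an exact prior.
However, the scores $\cos\theta_2x$ at $\theta_1=0$ span an infinite-dimensional space, so the model lies in no finite-dimensional exponential family.

\subsection{One-parameter models}
\begin{theorem}\label{thm:one}
Suppose that Assumption \ref{ass:smooth} holds with an interval $\Theta\subseteq\R$, that the model contains at least two distributions, and that it has an exact prior of full support.
Then the model is a full one-dimensional exponential family.
Up to an affine transformation, its sufficient statistic follows the Gaussian family with known variance, the gamma family with known shape, or the Tweedie family of order $3/2$.
\end{theorem}

Conversely, the Jeffreys prior is exact for these three families \cite{bghhk}.
Within exponential families, the list is due to \cite{bghhk}, where it is derived by a seventh-order expansion.
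Related characterizations of the normal, gamma, and inverse Gaussian families are given in \cite{bj,bbl}.
Since our hypotheses on the prior and the initial sequence are weaker than those of \cite{bghhk}, we give a direct proof.
It rests on the fact used in \cite{kw} that a level set of the deviance has two points.

\subsection{Discussion: higher dimensions}
For $d\ge2$, Theorem \ref{thm:exp} reduces the search for smooth models with an exact prior to exponential families, for which \cite{harremoes} gives the saddlepoint criterion.
We do not obtain an explicit list of the families that meet this criterion.

\section{Horizon dependence}
We now drop Assumption \ref{ass:smooth} and assume only that $C_1<\infty$.
The index set $\Theta$ is arbitrary, the supports may differ, and no prior is given in advance.

\subsection{Connected models}
\begin{definition}[Connected model]
A model is disconnected if there is a measurable set to which every member assigns probability $0$ or $1$, and both values occur.
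Otherwise it is connected.
\end{definition}
Every model with a common support is connected.
A disconnected model splits into two submodels carried by disjoint sets.
Each such part contributes at least $1$ to $C_1$.
Repeated splitting therefore ends with at most $C_1$ connected submodels carried by disjoint sets, which we call the components.

\subsection{Condition on the model}
\begin{theorem}\label{thm:nml}
For a connected model with $C_1<\infty$ and any $m\ge0$, the following are equivalent.
\begin{enumerate}
\item The model is horizon independent after $m$ steps.
\item $C_n=C_1^n$ for all $n$.
\item For every horizon, NML is the i.i.d.\ distribution with marginal density $M_1/C_1$.
\end{enumerate}
\end{theorem}

Thus the minimax strategy of a connected model is free of the horizon only if it ignores the past data.
The general case follows by decomposition.

\begin{corollary}\label{cor:nml}
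Let $C_1<\infty$.
\begin{enumerate}
\item For $m\ge1$, the model is horizon independent after $m$ steps if and only if each component satisfies the conditions of Theorem \ref{thm:nml}.
For $m=0$, the components must in addition have the same value of $C_1$.
\item If $\log C_n=o(n)$, then for any $m\ge0$ the model is horizon independent after $m$ steps if and only if it consists of finitely many mutually singular distributions.
For every other model with sublinear regret, each fixed strategy exceeds the minimax regret at infinitely many horizons.
\end{enumerate}
\end{corollary}

This settles the second conjecture.
It also shows that conditioning on finitely many observations cannot remove horizon dependence from a connected model whose NML exists.

\subsubsection{Example}
For a finite alphabet, $C_n$ is at most the number of types, which is polynomial in $n$.
Hence every model on a finite alphabet that contains two different distributions with overlapping supports depends on the horizon, after any number of steps.
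In contrast, the model \eqref{eq:osc} has $C_n=2^n$ and is horizon independent.
The sublinearity in Corollary \ref{cor:nml} is therefore needed even for smooth models.

\section{Conclusion}
We showed that a prior which is exactly minimax at all horizons cancels on the level sets of the deviance, in the same way as a distribution whose weighted estimation equations need no bias correction.
For smooth models, exact minimaxity forces an exponential family, and for one parameter it leaves three families.
For arbitrary connected models with finite minimax regret, it leaves only those whose NML does not learn from the data.
The explicit classification of multidimensional exponential families with an improper exact prior remains open.

\appendix
\subsection{Proof of Lemma \ref{lem:balance}}
For rational $\bm{a}$, \eqref{eq:laplace} restates the definition of $L$.
As a function of $\bm{a}$, its left side is a Laplace transform that is finite on a dense subset of the open convex set $\mathcal{A}$.
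It is therefore finite, smooth, and log-convex on $\mathcal{A}$.
This gives the extension of $\phi$, and \eqref{eq:laplace} holds for all $\bm{a}\in\mathcal{A}$ and $\lambda\in\Lambda$ by continuity.
Approximation by rational points also shows that $\Delta_{\bm{a}}\ge0$ almost everywhere.

Differentiating \eqref{eq:laplace} in $\bm{a}$ gives \eqref{eq:unbiased} for $f'(t)=e^{-\lambda t}$.
Now substitute $t=\Delta_{\bm{a}}$.
The image of the vector measure $(\bm{Y}-\nabla\phi(\bm{a}))w$ has an absolutely convergent Laplace transform that vanishes on the half-line $\Lambda$.
The image is thus zero, which proves \eqref{eq:unbiased} for general $f'$.

By \eqref{eq:laplace}, the moment generating function of $\lambda\bm{Y}$ under $\rho_\lambda$ is $\exp\{\lambda(\phi(\bm{a}+\bm{s})-\phi(\bm{a}))\}$ for $\bm{s}$ near $\bm{0}$.
Multiplying these functions for $\lambda_1,\dots,\lambda_j$ proves \eqref{eq:average}.
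\qed

\subsection{Proof of Theorem \ref{thm:exp}}
Fix $x_0\in\X$, and let $F=\{x_0,\dots,x_k\}$ be any finite set containing $x_0$ and the entries of $z^m$.
Put $\ell_i(\bm{\theta})=\log p(x_i|\bm{\theta})$ and $\phi(\bm{a})=\sup_{\bm{\theta}}\sum_{i=0}^k a_i\ell_i(\bm{\theta})$, so that $\Delta_{\bm{a}}\ge0$.

\emph{Step 1: The prior is balanced.}
Given rational $\bm{a},\bm{b}\in\mathcal{A}$, choose $n>m$ such that all $na_i$ and $nb_i$, $0\le i\le k$, are integers not less than $m$.
For $j\ge1$, a sequence containing $jna_i$ copies of each $x_i$ can be ordered to begin with $z^m$, and likewise for $\bm{b}$.
By \eqref{eq:exact}, $\phi(\bm{a})$ and $\phi(\bm{b})$ are finite and
\begin{align*}
\int e^{-jn\Delta_{\bm{a}}}dw=B_{jn}=\int e^{-jn\Delta_{\bm{b}}}dw\qquad(j\ge1).
\end{align*}
The image of the finite measure $e^{-n\Delta_{\bm{a}}}w$ under the $[0,1]$-valued map $e^{-n\Delta_{\bm{a}}}$ thus has the same moments as its analogue for $\bm{b}$.
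The two images coincide, and hence so do the images of $w$ under $\Delta_{\bm{a}}$ and $\Delta_{\bm{b}}$.
Thus $w$ is balanced.
Being convex, $\phi$ is finite and continuous on $\mathcal{A}$ and agrees with the extension in Lemma \ref{lem:balance}.

\emph{Step 2: The log-likelihood ratios are flat.}
Fix $\bm{a}$.
The laws $\rho_\lambda$ are mutually absolutely continuous.
Let $\rho$ be one of them.
It is carried by the $\sigma$-compact set $\bm{Y}(\Theta)$, and its support is $S=\overline{\bm{Y}(\Theta_w)}$ by continuity of $\bm{Y}$.

Let $\alpha_1,\dots,\alpha_j$ be positive with sum one, and apply \eqref{eq:average} with $\lambda_i=\lambda\alpha_i$ for large $\lambda$.
Replacing each $\rho_{\lambda_i}$ by $\rho$ does not change null sets.
Hence, for independent $\bm{Y}_i\sim\rho$,
\begin{align}
\text{the law of }\textstyle\sum_i\alpha_i\bm{Y}_i\text{ is equivalent to }\rho. \label{eq:equiv}
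\end{align}
The case $j=2$ shows that $S$ is convex.

Suppose that $S$ contains $d+2$ affinely independent points.
Then $\bm{Y}_1,\dots,\bm{Y}_{d+2}$ are affinely independent with positive probability.
By \eqref{eq:equiv} and Fubini's theorem, almost surely $\sum_i\alpha_i\bm{Y}_i\in\bm{Y}(\Theta)$ for almost every weight vector $(\alpha_i)$.
Thus $\bm{Y}(\Theta)$ contains almost all of some $(d+1)$-dimensional simplex.
This is impossible, because a locally Lipschitz image of an open subset of $\R^d$ has zero $(d+1)$-dimensional Hausdorff measure.
Therefore the affine hull of $S$ has dimension at most $d$.

\emph{Step 3: The exponential form.}
For $\bm{\theta}\in\Theta_w$, define
\begin{align*}
G_{\bm{\theta}}(x)=\log\frac{p(x|\bm{\theta})\,p(x_0|\bm{\theta}_0)}{p(x_0|\bm{\theta})\,p(x|\bm{\theta}_0)} .
\end{align*}
Its restriction to $F$ is $(0,\bm{Y}(\bm{\theta})-\bm{Y}(\bm{\theta}_0))$.
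By Step 2, these restrictions span a space of dimension at most $d$ for every $F$.
Finitely many linearly independent functions remain independent on some finite set.
Hence the functions $G_{\bm{\theta}}$ span a space of dimension $r\le d$.

Let $T_1,\dots,T_r$ be a basis, and write $G_{\bm{\theta}}=\langle\bm{\eta}(\bm{\theta}),\bm{T}\rangle$.
Normalization gives \eqref{eq:expfam}.
Choose $F$ on which the $T_i$ are independent.
Then $\bm{\eta}(\bm{\theta})$ is an affine function of $\bm{Y}(\bm{\theta})$, so $\bm{\eta}$ is continuous, and the closure of $\bm{\eta}(\Theta_w)$ is convex because $S$ is.
This closure contains $\bm{0}$ and spans $\R^r$, so it has nonempty interior.
\qed

\subsection{Proof of Theorem \ref{thm:one}}
Theorem \ref{thm:exp} applies with $\Theta_w=\Theta$.
Since the model has two distributions, $r=1$, the function $\psi$ is strictly convex, and $H=\eta(\Theta)$ is a nondegenerate interval.
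We transfer $w$ to $H$, where it has full support.

\emph{Step 1: Cumulants of the posterior.}
Choose $F$ as above with $T$ nonconstant on $F$.
Then $\xi=\sum_ia_iT(x_i)$ ranges over an open interval $I$, and the deviance is
\begin{align*}
\Delta_\xi(\eta)=\varphi(\xi)+\psi(\eta)-\xi\eta,\quad
\varphi(\xi)=\sup_{\eta\in H}\{\xi\eta-\psi(\eta)\}.
\end{align*}
Equation \eqref{eq:laplace} reads $\int e^{\lambda(\xi\eta-\psi(\eta))}dw=L(\lambda)e^{\lambda\varphi(\xi)}$.
Write $\varphi_j=\varphi^{(j)}(\xi)$.
Under $e^{-\lambda\Delta_\xi}w/L(\lambda)$, the $j$th cumulant of $\eta$ is then $\lambda^{1-j}\varphi_j$.
In particular, $\varphi_2>0$ and $\varphi_1$ is interior to $H$.

Take $\eta_i\in H$ with $\Delta_\xi(\eta_i)\to0$.
For small $\epsilon>0$, the inequalities $\Delta_{\xi\pm\epsilon}\ge0$ give
\begin{align*}
\pm\epsilon\eta_i\le\varphi(\xi\pm\epsilon)-\varphi(\xi)+\Delta_\xi(\eta_i).
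\end{align*}
Hence $\eta_i\to\varphi_1$, and $\Delta_\xi$ attains its minimum $0$ at $\varphi_1$.
It follows that $\psi'(\varphi_1)=\xi$, so the variance function of $T$ on $I$ is $V(\xi)=1/\varphi_2$.

\emph{Step 2: Moments on a level set.}
Let $v(t)=w\{\Delta_\xi\le t\}$, $v_1(t)=\int_0^tv$, and $v_2(t)=\int_0^tv_1$.
These functions are finite, positive for $t>0$, and independent of $\xi$.
Their Laplace transforms are $L(\lambda)/\lambda$, $L(\lambda)/\lambda^2$, and $L(\lambda)/\lambda^3$.

Put $Z=\eta-\varphi_1$.
By Step 1, the integrals $\int Z^je^{-\lambda\Delta_\xi}dw$ for $j=1,\dots,4$ equal $L(\lambda)$ times
\begin{align*}
0,\qquad \frac{\varphi_2}{\lambda},\qquad \frac{\varphi_3}{\lambda^2},\qquad \frac{\varphi_4}{\lambda^3}+\frac{3\varphi_2^2}{\lambda^2}.
\end{align*}
We substitute $t=\Delta_\xi$ and use uniqueness of the Laplace transform.
The images of the measures $Z^jw$ have the densities
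\begin{align}
0,\qquad \varphi_2v,\qquad \varphi_3v_1,\qquad \varphi_4v_2+3\varphi_2^2v_1. \label{eq:dens}
\end{align}
Since $Z\ne0$ where $\Delta_\xi>0$, the images of $w$ and $Z^2w$ are equivalent on $(0,\infty)$.
Thus $v$ is locally absolutely continuous there, with $v'>0$ almost everywhere.
The conditional moments $s_j$ of $Z$ given $\Delta_\xi=t$ are the functions \eqref{eq:dens} divided by $v'$.

By strict convexity, a level set with $t>0$ has at most one point on each side of $\varphi_1$.
Since $s_1=0$, both points belong to $H$ for almost every $t$.
Hence $\Delta_\xi$ is unbounded at both ends of $H$, and $H$ is the whole domain of $\psi$.
The family is therefore full.

A centered law on two points $b$ and $-b'$ has $s_2=bb'$, $s_3=bb'(b-b')$, and $s_4=bb'(b^2-bb'+b'^2)$.
Thus $s_2s_4-s_3^2=s_2^3$, which is the equality case of Pearson's inequality between kurtosis and skewness.
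With $\kappa_3=\varphi_3/\varphi_2^{3/2}$ and $\kappa_4=\varphi_4/\varphi_2^2$, we obtain
\begin{align}
\kappa_4(\xi)\,vv_2-\kappa_3(\xi)^2\,v_1^2=\frac{v^3}{v'}-3vv_1 \label{eq:pearson}
\end{align}
for each $\xi\in I$ and almost every $t>0$.

\emph{Step 3: Solution of \eqref{eq:pearson}.}
Suppose first that $\kappa_3^2$ is constant.
Then $\kappa_3$ is constant by continuity, and $(V^{1/2})'=-\kappa_3/2$ shows that $V^{1/2}$ is affine.

Otherwise, subtract \eqref{eq:pearson} at two points with different $\kappa_3^2$.
This gives $v_1^2=\gamma vv_2$ with a constant $\gamma>0$, that is, $(\log v_2)'=\gamma(\log v_1)'$.
Hence $v_2'$ is proportional to $v_2^{1/\gamma}$.
Since $v_2(0)=0$ and $v_2>0$ on $(0,\infty)$, we must have $\gamma>1$ and $v_2\propto t^{\gamma/(\gamma-1)}$.
Thus $v\propto t^\beta$, where $\beta>0$ because $v'>0$.
Equation \eqref{eq:pearson} becomes
\begin{align*}
\left(\frac{\kappa_4}{(\beta+1)(\beta+2)}-\frac{\kappa_3^2}{(\beta+1)^2}\right)t=\frac1\beta-\frac{3}{\beta+1}.
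\end{align*}
Both sides must vanish, so $\beta=1/2$ and $3\kappa_4=5\kappa_3^2$.
Consequently
\begin{align*}
(V^{2/3})''=\tfrac29\varphi_2^{-8/3}\left(5\varphi_3^2-3\varphi_2\varphi_4\right)=0.
\end{align*}

We have shown that $V$ is the square or the $3/2$ power of an affine function on $I$.
These are the variance functions of the affine images of the three stated families.
A natural exponential family is determined by its variance function on an open interval \cite{morris}, which completes the proof.
\qed

\subsection{Proof of Theorem \ref{thm:nml}}
If $C_n=C_1^n$, the two sides of $M_n(x^n)\le\prod_iM_1(x_i)$ have the same integral and agree almost everywhere.
Thus 2) implies 3), which clearly implies 1).
We assume 1) and prove 2).
After removing a set of probability zero under every member, we may assume that $0<M_1<\infty$ on $\X$.

\emph{Step 1: Consistency of NML.}
Fix $n>m$, and on $\{M_n>0\}$ put
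\begin{align*}
R(x^n)=\frac{\int M_{n+1}(x^n,y)\,\mu(dy)}{M_n(x^n)}.
\end{align*}
This function is symmetric, and by \eqref{eq:hi} it equals $K_{n+1}(x^m)/K_n(x^m)$ almost everywhere.
Under $p(x^n|\bm{\theta})$, it is almost surely free of the last coordinate, and by symmetry of each coordinate.
It is therefore almost surely a constant $R_{\bm{\theta}}$.
Members with different constants are mutually singular.

Fix $\bm{\theta}_1\in\Theta_0$, and let $A$ be the union of the sets $\{p(\cdot|\bm{\theta})>0\}$ over those $\bm{\theta}\in\Theta_0$ with $R_{\bm{\theta}}=R_{\bm{\theta}_1}$.
The corresponding sets for the rest of $\Theta_0$ cover $\X\setminus A$.
Hence any member $\bm{\theta}\in\Theta$ gives $A$ probability $1$ if $R_{\bm{\theta}}=R_{\bm{\theta}_1}$, and $0$ otherwise.
By connectedness, all $R_{\bm{\theta}}$ agree.
Since $M_n(x^n)=0$ implies $M_{n+1}(x^n,y)=0$, integration shows that the common value is $C_{n+1}/C_n$.
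The densities $M_n/C_n$, $n>m$, are thus consistent.

\emph{Step 2: A prior.}
By the theorems of Kolmogorov and de Finetti \cite{kallenberg}, there is a random probability measure $Q$ on $\X$ such that $\E[Q^{\otimes n}]$ has density $M_n/C_n$ for $n>m$.
Let $w$ be its law.
For measurable $A$, we have $\E[Q(A)^n]\le(\int_AM_1d\mu)^n$.
Letting $n\to\infty$ gives $Q(A)\le\int_AM_1d\mu$ almost surely.
By a countable generating algebra and the monotone class theorem, almost surely this holds for all $A$ at once.
Hence $Q$ has a jointly measurable random density $q(x)\in[0,M_1(x)]$.
With $q(x^n)=\prod_iq(x_i)$,
\begin{align}
M_n(x^n)=C_n\E[q(x^n)]\quad\text{a.e.},\qquad n>m. \label{eq:mix}
\end{align}

\emph{Step 3: Repeated observations.}
We need sequences with repeated entries, which may form a null set.
Consider the measurable map
\begin{align*}
\tau(x)=\left(\frac{q(x)}{M_1(x)},\ \Big(\frac{p(x|\bm{\theta})}{M_1(x)}\Big)_{\bm{\theta}\in\Theta_0}\right).
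\end{align*}
Its first coordinate is a $[0,1]$-valued element of $L^1(w)$ and its second lies in $[0,1]^{\Theta_0}$, so it takes values in a separable metric space.
After removing a null set, every $\tau(x)$ belongs to the support of the image of $M_1\mu$.
A closed condition on $(\tau(x_1),\dots,\tau(x_n))$ that holds almost everywhere then holds everywhere.
Note that the expectation of a product of $[0,1]$-valued variables is continuous in these variables in $L^1(w)$.

For $n>m$, $k\ge1$, and blocks $\bm{x}_1,\dots,\bm{x}_k\in\X^n$, \eqref{eq:mix} and submultiplicativity give, almost everywhere,
\begin{align}
p(x^n|\bm{\theta})&\le C_n\E[q(x^n)]\qquad(\bm{\theta}\in\Theta_0), \label{eq:lower}\\
C_{nk}\E\Big[\prod_{j=1}^kq(\bm{x}_j)\Big]&\le\prod_{j=1}^kC_n\E[q(\bm{x}_j)]. \nonumber
\end{align}
After division by the factors $M_1$, both are closed conditions, so they hold everywhere.
Applied to $k$ copies of $x^n$, they yield
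\begin{align*}
M_n(x^n)^k\le C_{nk}\E[q(x^n)^k]\le\left(C_n\E[q(x^n)]\right)^k .
\end{align*}
The outer terms agree almost everywhere by \eqref{eq:mix}.
Equality of the last two terms is again a closed condition, and hence
\begin{align}
C_{nk}\E[q(x^n)^k]=\left(C_n\E[q(x^n)]\right)^k\quad\text{for all }x^n. \label{eq:power}
\end{align}

\emph{Step 4: The law of the deviance.}
By Fekete's lemma, $c=\lim C_n^{1/n}=\inf C_n^{1/n}$ exists.
Let $\|\cdot\|$ be the norm of $L^\infty(w)$.
Taking $k$th roots in \eqref{eq:power} and letting $k\to\infty$ gives $c^n\|q(x^n)\|=C_n\E[q(x^n)]$ for $n>m$.
For any sequence with $\|q(x^n)\|>0$, define
\begin{align*}
D_{x^n}=-\frac1n\log\frac{q(x^n)}{\|q(x^n)\|}\in[0,\infty].
\end{align*}
Its essential infimum is $0$, and \eqref{eq:power} becomes
\begin{align}
\E\left[e^{-nkD_{x^n}}\right]=c^{nk}/C_{nk}\qquad(n>m,\ k\ge1). \label{eq:moments}
\end{align}
For two sequences of lengths $n,n'>m$, the corresponding variables $e^{-nn'D}$ have the same moments, and hence the same law.
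Repeating a sequence does not change its deviance.
Thus all $D_{x^n}$, $n\ge1$, have the law of one variable $D$.

We show that $D<\infty$ almost surely.
Let $S_x=\{q(x)>0\}$.
By \eqref{eq:lower}, $D_x$ is defined for every $x$, so $w(S_x)=\Pr(D<\infty)$.
If $M_2(x,y)>0$, then \eqref{eq:lower} for repetitions of $(x,y)$ shows that $D_{(x,y)}$ is defined.
Then $w(S_x\cap S_y)=\Pr(D<\infty)$, and $S_x=S_y$ almost surely.

Fix $y$, and let $A=\{x:S_x=S_y\text{ a.s.}\}$.
Since $M_2=0$ on $A\times(\X\setminus A)$, each member gives $A$ probability $0$ or $1$.
Each of the sets $\{p(\cdot|\bm{\theta})>0\}$, $\bm{\theta}\in\Theta_0$, lies inside or outside $A$, and they cover $\X$.
As $y\in A$, connectedness forces $A=\X$.
By Fubini's theorem, $\int q\,d\mu=0$ almost surely outside $S_y$.
Since $\int q\,d\mu=1$, we conclude that $w(S_y)=1$.

\emph{Step 5: Differences of deviances are Cauchy.}
Put $L(\lambda)=\E[e^{-\lambda D}]$.
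For $x,y\in\X$ and $0<a<1$, let
\begin{align*}
W=D_y-D_x,\qquad U_a=(1-a)D_x+aD_y .
\end{align*}
For rational $a$, the deviance of a sequence with proportions $1-a$ of $x$ and $a$ of $y$ differs from $U_a$ by a constant.
By Step 4, $w$ is balanced for $\ell_0=-D_x$ and $\ell_1=-D_y$, with $\Lambda=(0,\infty)$.
Write $J_{xy}=-\phi$.
Equations \eqref{eq:laplace} and \eqref{eq:unbiased} become
\begin{align}
\E[e^{-\lambda U_a}]&=L(\lambda)e^{-\lambda J_{xy}(a)}, \label{eq:J}\\
\E\left[e^{-\lambda U_a}\left(W-J_{xy}'(a)\right)\right]&=0, \label{eq:Jprime}
\end{align}
and \eqref{eq:J} shows that $J_{xy}(0+)=0$.

Take all $\lambda_i=\lambda$ in \eqref{eq:average} and let $\lambda\to0$.
Because $w$ is a probability measure, $\rho_\lambda$ converges to the law of $-W$.
Hence the average of $j$ independent copies of $W$ has the law of $W$, and its characteristic function satisfies $\chi(jt)=\chi(t)^j$.
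It follows that $\chi$ has no zeros and that its continuous logarithm is linear on $t\ge0$.
Thus $W$ is a shifted Cauchy variable with scale $\sigma(x,y)=-\log|\chi(1)|\ge0$, where scale $0$ means a constant.

\emph{Step 6: All scales vanish.}
Suppose that some scale is positive.
Let $W^+=\max(W,0)$.
Since $t\Pr(W>t)\to\sigma(x,y)/\pi$ as $t\to\infty$, we have, as $s\to0$,
\begin{align}
\E[1-e^{-sW^+}]&=s\int_0^\infty e^{-st}\Pr(W>t)\,dt \nonumber\\
&=\Big(\frac{\sigma(x,y)}{\pi}+o(1)\Big)s\log\frac1s. \label{eq:tail}
\end{align}
Put $h(s)=1-L(s)$ and
\begin{align*}
\sigma^*=\pi\liminf_{s\to0}\frac{h(s)}{s\log(1/s)}.
\end{align*}
As $W^+\le D_y$, \eqref{eq:tail} gives $\sigma(x,y)\le\sigma^*$ for all $x,y$.
In particular, $\sigma^*\in(0,\infty]$ and $s=o(h(s))$.

We first bound $J_{xy}$ from above by the estimation equation \eqref{eq:Jprime}.
Take $\lambda\le1$ with $L(\lambda)>1/2$.
We have $U_a\ge aW^+$ and $e^{-\lambda U_a}\ge e^{-\lambda D_x}+e^{-\lambda D_y}-1$, so that
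\begin{align*}
J_{xy}'(a)=\frac{\E[We^{-\lambda U_a}]}{\E[e^{-\lambda U_a}]}\le\frac{\E[W^+e^{-\lambda aW^+}]}{2L(\lambda)-1}.
\end{align*}
Integration from $0$ to $a$ gives
\begin{align}
J_{xy}(a)\le\frac{\E[1-e^{-\lambda aW^+}]}{\lambda(2L(\lambda)-1)}\le\frac{h(a)}{\lambda(2L(\lambda)-1)}. \label{eq:Jbound}
\end{align}
We apply \eqref{eq:tail} to the middle term and then let $\lambda\to0$.
Since $L(0+)=1$, we obtain
\begin{align}
\limsup_{a\to0}\frac{J_{xy}(a)}{h(a)}\le\frac{\sigma(x,y)}{\sigma^*}\le1. \label{eq:upper}
\end{align}

We next bound $J_{xy}$ from below on average.
The probability measure $\nu(dx)=\E[q(x)]\mu(dx)$ is equivalent to $\mu$.
Since $q(x)=\E[q(x)]e^{-D_x}/L(1)$, the normalization of $q$ reads
\begin{align}
\int e^{-D_x}\nu(dx)=L(1)\quad\text{almost surely}. \label{eq:norm}
\end{align}
Fix $y$ and let $s=a/(1-a)$, so that $D_x+sD_y=(1+s)U_a$.
Multiply \eqref{eq:norm} by $e^{-sD_y}$, take expectations, and use \eqref{eq:J}:
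\begin{align*}
\int e^{-(1+s)J_{xy}(a)}\nu(dx)=\frac{L(1)L(s)}{L(1+s)}=1-h(s)+O(s).
\end{align*}
With $e^{-u}\ge1-u$, $h(s)\ge h(a)$, and $s=o(h(a))$, this yields
\begin{align*}
\liminf_{a\to0}\int\frac{J_{xy}(a)}{h(a)}\,\nu(dx)\ge1.
\end{align*}
The integrand is bounded above uniformly by \eqref{eq:Jbound}.
The reverse Fatou lemma and \eqref{eq:upper} therefore imply that $\sigma^*<\infty$ and $\sigma(x,y)=\sigma^*$ for almost every $x$.

Since $\tau(y)$ lies in the support specified in Step 3, there are points $x_j$ with $\sigma(x_j,y)=\sigma^*$ and $\tau(x_j)\to\tau(y)$.
Then
\begin{align*}
\log\frac{q(x_j)}{M_1(x_j)}-\log\frac{q(y)}{M_1(y)}\to0
\end{align*}
in probability.
This variable differs from $D_y-D_{x_j}$ by a constant, so its characteristic function has modulus $e^{-\sigma^*}<1$ at $t=1$ for all $j$.
This is a contradiction.

\emph{Step 7: Conclusion.}
Each $D_y-D_x$ is now constant, and the constant is $0$ because both terms have essential infimum $0$.
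By \eqref{eq:norm} and Fubini's theorem, $e^{-D_y}=L(1)$ almost surely, and so $D=0$.
Hence $q(x)=\E[q(x)]$ almost surely, and \eqref{eq:moments} gives $C_n=c^n$ for $n>m$.
Applying \eqref{eq:lower} to $n$ copies of $x$, we get $M_1(x)\le c\,\E[q(x)]$, and thus $C_1\le c$.
Therefore $c^n\le C_n\le C_1^n\le c^n$ for all $n$.
\qed

\subsection{Proof of Corollary \ref{cor:nml}}
If $x_1$ lies in the set carrying a component, then $M_n(x^n)$ agrees almost everywhere with the maximized likelihood of that component.
For $m\ge1$, condition \eqref{eq:hi} therefore holds for the model if and only if it holds for each component, and Theorem \ref{thm:nml} applies.
In that case
\begin{align*}
M_n(x^n)=\sum_jc_j^n\prod_{i=1}^ng_j(x_i),\qquad C_n=\sum_jc_j^n,
\end{align*}
where $c_j$ is the value of $C_1$ for the $j$th component and the $g_j$ are mutually singular probability densities.
Horizon independence for $m=0$ implies that for $m=1$.
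Given the latter, it holds if and only if the weights $c_j^n/C_n$ do not depend on $n$, that is, all $c_j$ are equal.
This proves 1).

If moreover $\log C_n=o(n)$, then all $c_j=1$.
Every member of the $j$th component is then bounded by $g_j$, and so equals it.
Conversely, the NML of finitely many mutually singular distributions is their uniform mixture for every horizon.
Finally, a strategy that is minimax for all $n>m$ coincides with $M_n/C_n$ for these $n$.
These densities are then consistent, and the model is horizon independent after $m$ steps.
This proves 2).
\qed

\end{document}
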